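# THE PRICE OF POOLING: WHAT ADDITIVE MODELS LOSE ON EVENT QUEUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Queue-based event simulators attach each response to the event that triggered it, while Hawkes-type models pool past events into one rate. EventFM builds its pretraining prior on this distinction, yet a forecaster never observes the attachments. We ask how much a forecaster loses by pooling. Suppose orders arrive at Poisson rate $\lambda$, and each is confirmed with probability $p<1$ after a random delay. We show that *pooling squares the error*. If a constant-rate forecaster has excess log loss $R_0$ per order, an explicit Hawkes model with self-inhibition has excess loss at most $C_pR_0^2$, at every rate and for every delay density. For square-integrable densities, the least loss over all signed kernels and all monotone links is asymptotic to $c/\lambda^2$. We determine $c$ exactly and show that it is always positive. Both results extend to pipelines, fan-ins, fan-outs and cascade trees.

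## 1 INTRODUCTION

EventFM (Anonymous, 2026) is pretrained on EventSS, a simulator that keeps an explicit queue of pending events. Its main competitor is pretrained on additive intensities (Berghaus et al., 2026). Appendix A of the EventFM paper illustrates the difference with orders and confirmations: a queue retires one particular order at each confirmation, and an additive intensity cannot. That comparison concerns parameterizations, and no separation between the observable laws is proved there.

The queue, however, is hidden. Even an oracle that knows the world must average over all matchings of past confirmations to past orders. How much of this average can one pooled rate reproduce?

We make two contributions. (1) We prove a **squaring law** (Theorem 1). It is non-asymptotic and needs no smoothness, moment or tail condition on the delay density. (2) We find the **exact price of pooling** when many orders overlap (Theorem 2). The oracle intensity is a pooled rate plus a quadratic correction. A monotone link can remove exactly one matrix entry of that correction, even if the link and kernels vary arbitrarily with the rate. This separates one-to-one queues quantitatively from the whole signed additive family.

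## 2 Background and Related Work

**Additive Intensities and Linear Prediction.** Additive intensities go back to Hawkes (1971) and, with nonlinear links, to Brémaud & Massoulié (1996). The best linear predictor of a stationary point process has Hawkes form and solves a Wiener–Hopf equation (Jaisson, 2015; Aigner & Chavez-Demoulin, 2022). Brillinger (1974) studied the second-order structure of infinite-server queues. Our kernels come from this classical projection. Our results concern its distance from the nonlinear oracle.

**Hidden Matchings.** The closest work is Harchaoui et al. (2020), who derive two chaos terms for averages over the hidden matching of two finite samples. Their expansion holds in probability, for a fixed law with a Hilbert–Schmidt operator and a spectral gap. Proposition 1 carries their idea to a stationary filter with a noncompact operator, in $L^2$ and by a different proof. Bai & Hsing (2005), Jiao et al. (2025), Han & Niles-Weed (2024) and Liang & Han (2025) compare permutation mixtures with product laws; the last two have bounds quadratic in a small $\chi^2$ capacity. Woo (2026) gives low-intensity expansions for the matching entropy of a displaced Poisson process. To our knowledge, no earlier work gives either a density-free bound for pooled forecasters or the optimum over monotone links.

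**Order–confirmation worlds.** Orders form a stationary Poisson process of rate $\lambda$. Independently, each produces one confirmation with probability $p\in(0,1)$, after a delay with density $f$ on $(0,\infty)$. This is the one-to-one policy of EventSS with no state dependence and unbounded pending capacity. Put
$$q=1-p,\qquad g=pf,\qquad \bar G(u)=1-\int_0^u g\ \ge q .$$
At time zero, an order of age $u$ is a *case* $(u,v)$ if its confirmation has age $v$, and a case $(u,*)$ if it is unconfirmed. The cases form a Poisson process $\eta$ of intensity $\lambda\mu$, where
$$\mu(du,dv)=g(u-v)\,du\,dv\quad(0<v<u),\qquad \mu(du,*)=\bar G(u)\,du .$$
The forecaster sees only the set $X$ of order ages and the set $Y$ of confirmation ages. We write $X(\alpha)=\sum_{u\in X}\alpha(u)$, and similarly for other point processes.

Let $h(u,*)=g(u)/\bar G(u)$ and $h(u,v)=0$. Given the attachments, confirmations have intensity $\eta(h)$. The oracle's intensity is its conditional expectation (Brémaud, 1981):
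$$\Lambda=\mathbb E[\eta(h)\mid X,Y],\qquad \mathbb E\Lambda=p\lambda .$$

**Excess risk.** Let $d(x,y)=x\log(x/y)-x+y$. A forecaster with intensity $\hat\Lambda$ has expected excess log loss $R(\hat\Lambda)=\lambda^{-1}\mathbb E\,d(\Lambda,\hat\Lambda)$ per order. It is *pooled* if
$$\hat\Lambda=\psi\big(X(\alpha)+Y(\beta)\big),$$
where $\psi:\mathbb R\to[0,\infty)$ is monotone and $\alpha,\beta$ are signed kernels whose sums converge absolutely. Any baseline is absorbed into $\psi$. Let $R_0=R(p\lambda)$, and let $R_{\rm pool}$ be the infimum of $R$ over pooled forecasters.

Throughout, $\lesssim$ hides constants depending only on $p$. Unmarked norms are $L^2$ or Hilbert–Schmidt norms.

## 3 The Price of Pooling

### 3.1 Pooling Squares the Error

**Theorem 1** (Squaring law)**.** *For every $\lambda>0$ and every density $f$, with $\varepsilon=\int f\min(1,f/\lambda)$,*
$$R_0\ge p\varepsilon/e\qquad\text{and}\qquad R_{\rm pool}\lesssim\varepsilon^2 .$$
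*Hence $R_{\rm pool}\le C_pR_0^2$. The bound is attained by a forecaster $\max\{m,X(\alpha)+Y(\beta)\}$ with $m\ge 0$ and $\alpha\ge0\ge\beta$.*

The proof (Appendices A and B) rests on one symmetry: reassigning a confirmation to an unconfirmed order leaves the observation unchanged. This forces the first-order part of every observable to be nearly additive.

### 3.2 The Exact Constant

Define the adjoint operators
$$(T\beta)(u)=\int_0^u f(u-v)\beta(v)\,dv,\qquad (T^*\alpha)(v)=\int_v^\infty f(u-v)\alpha(u)\,du .$$
Both are contractions on every $L^r(0,\infty)$, $1\le r\le\infty$. Let $\alpha\oplus\beta$ equal $\alpha(u)+\beta(v)$ on $(u,v)$ and $\alpha(u)$ on $(u,*)$. For $\alpha,\beta\in L^2$,
$$\|\alpha\oplus\beta\|^2=\|\alpha\|^2+p\|\beta\|^2+2p\langle\alpha,T\beta\rangle\ge(1-\sqrt p)(\|\alpha\|^2+p\|\beta\|^2),$$
so these functions form a closed subspace $\mathcal P\subset L^2(\mu)$. For $f\in L^2$ put
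$$a=p\sum_{n\ge0}(pTT^*)^nf,\qquad b=-T^*a,\qquad s=a\oplus b,\qquad \sigma=\|s\|. \tag{1}$$
Define a symmetric operator $K$ on $\mathcal P$ by
$$\langle\alpha\oplus\beta,K(\alpha\oplus\beta)\rangle=-2\iint g(u-v)\big(a(u)+b(v)\big)\alpha(u)\beta(v)\,du\,dv, \tag{2}$$
and let $K_{00}=\langle s,Ks\rangle/\sigma^2$.

**Theorem 2** (Exact price)**.** *Let $f\in L^2$, with characteristic function $\hat f$. Then $K$ is Hilbert–Schmidt and, as $\lambda\to\infty$,*
$$\lambda R_0\to\frac{\sigma^2}{2p}=-\frac1{4\pi}\int_{\mathbb R}\log\big(1-p|\hat f|^2\big),\qquad
\lambda^2R_{\rm pool}\to\frac{\|K\|^2-K_{00}^2}{4p}.$$
*Moreover, $\lim R_{\rm pool}/R_0^2\ge q^4/48$ for every such $f$.*

The exponent in Theorem 1 is thus optimal for each square-integrable density. The main difficulty is to exclude irregular links and kernels that depend on $\lambda$. Appendix C does this, and Appendix D completes the proof.

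### 3.3 Larger Workflows

**Corollary 1.** *Consider an acyclic world with at most one directed path between any two types. Let the roots be independent stationary Poisson processes, with rates proportional to a common scale. Let every other type respond to its parents as in Section 2, with its own $p<1$ and $f$. Then Theorems 1 and 2 hold for each non-root type, with $\lambda$ the total rate of its parents, even if pooled forecasters have kernels on all types.*

## 4 Interpretation, Scope and Limitations

**Remark 1** (Exponential delays). For $f(u)=e^{-u}$, the equations $a+pTb=g$ and $b=-T^*a$, which are equivalent to (1), give
$$a(u)=pe^{-\sqrt q\,u},\qquad b(v)=-(1-\sqrt q)e^{-\sqrt q\,v},\qquad \lambda R_0\to\tfrac12(1-\sqrt q).$$
Self-inhibition stands in for retiring an order. As $p\to1$, the rate formally becomes the number of orders minus the number of confirmations, which is the example in the EventFM paper.

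**Remark 2** (Scope). We do not treat $p=1$, atomic delays, finite capacities, gating or cancellation. The dependence of $C_p$ on $p$ is necessary: it must grow at least like $q^{-1/2}$ as $p\to1$ (Appendix D.3). The results measure approximation in a known world and exclude the cost of learning it.

## 5 Conclusion

For one-to-one workflows with square-integrable delay densities, a constant rate loses order $1/\lambda$ per event and the best pooled rate loses order $1/\lambda^2$. Under heavy overlap the queue is therefore distinct from every additive model, but one self-inhibitory kernel recovers all except an $O(1/\lambda)$ fraction of the predictable information. Whether gating and cancellation obey a similar law remains open.

## REFERENCES

M. Aigner and V. Chavez-Demoulin. Linear prediction of point process times and marks. arXiv:2205.09238, 2022.

Anonymous. EventFM: Zero-shot forecasting of what happens when. arXiv:2612.08454, 2026.

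Z. Bai and T. Hsing. The broken sample problem. *Probability Theory and Related Fields*, 131, 2005.

D. Berghaus, P. Seifner, K. Cvejoski, C. Ojeda, and R. J. Sánchez. In-context learning of temporal point processes with foundation inference models. In *ICLR*, 2026.

P. Brémaud. *Point Processes and Queues*. Springer, 1981.

P. Brémaud and L. Massoulié. Stability of nonlinear Hawkes processes. *Annals of Probability*, 24, 1996.

D. R. Brillinger. Cross-spectral analysis of processes with stationary increments including the stationary $G/G/\infty$ queue. *Annals of Probability*, 2, 1974.

Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

Z. Harchaoui, L. Liu, and S. Pal. Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963, 2020.

A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. *Biometrika*, 58, 1971.

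T. Jaisson. *Market Activity and Price Impact Throughout Time Scales*. PhD thesis, École Polytechnique, 2015.

S. Jiao, Y. Wu, and J. Xu. The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

G. Last and M. D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probability Theory and Related Fields*, 150, 2011.

Y. Liang and Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, 2025.

F. Spitzer. A combinatorial lemma and its application to probability theory. *Transactions of the AMS*, 82, 1956.

C. Stein. *Approximate Computation of Expectations*. IMS, 1986.

C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. *Annals of Mathematical Statistics*, 36, 1965.

J. O. Woo. The geometry of correspondence entropy in Poisson displacement channels. arXiv:2612.16082, 2026.

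## A Observables Are Nearly Additive

### A.1 Preliminaries

Let $D_z\Phi=\Phi(\eta+\delta_z)-\Phi(\eta)$, and let $I_n$ denote the multiple compensated Poisson integral. For $\Phi\in L^2$, the kernels $F_n=\mathbb ED^n\Phi$ satisfy (Last & Penrose, 2011)
$$\operatorname{Var}\Phi=\sum_{n\ge1}\frac{\lambda^n}{n!}\|F_n\|^2,\qquad \mathbb E[\Phi I_n(k)]=\lambda^n\langle F_n,k\rangle, \tag{3}$$
with norms and inner products in $L^2(\mu^{\otimes n})$. We call $\Phi$ *observable* if it is a function of $(X,Y)$.

Let $0\le f_0\le f$ with $f_0\in L^2$. Define $h_0(u,*)=pf_0(u)/\bar G(u)$ and $h_0(u,v)=0$, and put
$$a_0=p\sum_{n\ge0}(pTT^*)^nf_0,\qquad b_0=-T^*a_0,\qquad s_0=a_0\oplus b_0,\qquad r=h_0-s_0 .$$
Then $a_0\ge0\ge b_0$ and, for $1\le t\le\infty$,
$$\|b_0\|_t\le\|a_0\|_t\le(p/q)\|f_0\|_t . \tag{4}$$
The $u$-marginal of $r\mu$ is $pf_0-a_0-pTb_0=0$, and its $v$-marginal is $-p(T^*a_0+b_0)=0$. Hence $r\perp\mathcal P$ and $\int r\,d\mu=0$. Orthogonality and (4) give
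$$\|r\|^2+\|s_0\|^2=\|h_0\|^2\le\frac{p^2}{q}\|f_0\|^2,\qquad \sup_{w>0}\int r(v+w,v)^2\,dv\lesssim\|f_0\|^2 . \tag{5}$$

### A.2 Reassigning a confirmation

The next lemma uses antisymmetry under an exchange, in the spirit of Stein (1986).

**Lemma 1** (Swap identity)**.** *Let $\rho\perp\mathcal P$, and let $E\subset(0,\infty)$ satisfy $\int_Ef\ge1/2$. Suppose*
$$\mathcal E=\|f1_E\|^2\|\rho\|^2+\iint_{u-v\in E}f(u-v)^2\rho(u,v)^2\,du\,dv<\infty .$$
*There is a symmetric $J\in L^2(\mu^{\otimes2})$, depending only on $p,f,\rho,E$, with $\|J\|^2\lesssim\mathcal E$, such that every observable $\Phi\in L^2$ satisfies*
$$|\langle\rho,F_1\rangle-\langle J,F_2\rangle|\lesssim\|\rho1_{\{u-v\notin E\}}\|\,\|F_1\| .$$
*Here the indicator vanishes on unconfirmed cases.*

*Proof.* Adding the cases $(u,v),(u',*)$ gives the same observation as adding $(u',v),(u,*)$. Put $\Gamma(u,v)=F_1(u,v)-F_1(u,*)$. Expanding $\mathbb E\Phi(\eta+\delta_z+\delta_{z'})$ for both pairs gives
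$$\Gamma(u,v)-\Gamma(u',v)=F_2((u',v),(u,*))-F_2((u,v),(u',*)). \tag{6}$$
Let $k=f1_E/\int_Ef$ and $\beta(v)=\int k(u'-v)\Gamma(u',v)\,du'$. Since $\bar G\ge q$ and $k\le2f$, the norms of $F_1(\cdot,*)$, $\Gamma$ and $\beta$ are all $\lesssim\|F_1\|$. Subtracting $F_1(\cdot,*)\oplus\beta\in\mathcal P$ from $F_1$ gives
$$\langle\rho,F_1\rangle=\iint g(u-v)\rho(u,v)\big(\Gamma(u,v)-\beta(v)\big)\,du\,dv .$$
By Cauchy–Schwarz, the region $u-v\notin E$ contributes at most the stated error.

On the remaining region insert (6). The weight $g(u-v)1_E(u-v)k(u'-v)$ is symmetric in $u,u'$, so this region contributes $\langle J,F_2\rangle$, where
$$J((u,v),(u',*))=1_E(u-v)\,k(u'-v)\,\frac{\rho(u',v)-\rho(u,v)}{\bar G(u')}$$
and $J=0$ on other pairs. Each of the two terms of $J$ has squared norm $\lesssim\mathcal E$, which also justifies the rearrangement. Finally, symmetrize $J$. □

### A.3 The quadratic correction

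**Proposition 1.** *If $f\in L^2$, then $K$ is Hilbert–Schmidt. Identifying it with its kernel in $\mathcal P\otimes\mathcal P$,*
$$\Lambda=\eta(s)+Q_\lambda+o_{L^2}(1),\qquad Q_\lambda=I_2(K)/(2\lambda).$$

*Proof.* Take $f_0=f$, $\rho=r$ and $E=(0,\infty)$. By (5) and Lemma 1, $\langle r,F_1\rangle=\langle J,F_2\rangle$ for all observables.

Let $e=\alpha\oplus\beta$ with $\alpha,\beta$ bounded and compactly supported. The observable $I_1(e)^2$ has $F_1=e^2$ and $F_2=2e\otimes e$, so $\langle r,e^2\rangle=2\langle J,e\otimes e\rangle$. Since $r\perp\alpha^2\oplus\beta^2$, the left side equals (2). Thus $K/2$ is the projection of $J$ onto $\mathcal P\otimes\mathcal P$.

We claim that $\lambda\langle J-K/2,F_2\rangle\to0$, uniformly over bounded observables with $\|\Phi\|\le1$. By (3), $\lambda\|F_2\|\le\sqrt2$. By density and symmetry it therefore suffices to replace $J-K/2$ by $\rho\otimes e$, where $\rho\perp\mathcal P$ and $e\in L^2(\mu)$ are unit vectors. Apply Lemma 1 to the observable $D_z\Phi$ with $E=\{f\le M\}$, for large $M$, and integrate against $e(z)$:
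$$\lambda|\langle\rho\otimes e,F_2\rangle|\lesssim\lambda\sqrt M\|F_3\|+\lambda\|\rho1_{\{f(u-v)>M\}}\|\|F_2\|\lesssim\sqrt{M/\lambda}+\|\rho1_{\{f(u-v)>M\}}\| .$$
Letting $\lambda\to\infty$ and then $M\to\infty$ proves the claim.

Since $\Lambda-\eta(s)=\mathbb E[I_1(r)\mid X,Y]$, we obtain, uniformly over the same $\Phi$,
$$\mathbb E[\Phi(\Lambda-\eta(s))]=\lambda\langle J,F_2\rangle=\mathbb E[\Phi Q_\lambda]+o(1).$$
Hence $\Lambda-\eta(s)-\mathbb E[Q_\lambda\mid X,Y]\to0$ in $L^2$.

It remains to remove the conditioning. Approximate $K$ by finite combinations of $e\otimes e$, with $e=\alpha\oplus\beta$ bounded as above. By (3), the resulting error in $Q_\lambda$ is uniformly small. Also,
$$I_2(e\otimes e)/\lambda=I_1(e)^2/\lambda-\|e\|^2-I_1(e^2)/\lambda$$
is within $O(\lambda^{-1/2})$ of an observable in $L^2$. □

## B Proof of the Squaring Law

We use that $d$ is subadditive and homogeneous, that $d(x,y)\le(x-y)^2/y$, and that
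$$d(x,y)\le2d(x,y')+(y'-y)^2/y . \tag{7}$$
For (7), write $d(x,y)=d(x,y')+x\log(y'/y)+y-y'$ and apply $xt\le d(x,y')+y'(e^t-1)$.

### B.1 The constant-rate forecaster

We have $\mathbb E[\Lambda\mid X]=X(g)$. Also $d(x,1)\ge e^{1-x}+x-2$, as one sees by comparing second derivatives. Jensen's inequality and the Poisson Laplace functional give
$$R_0\ge p\,\mathbb E\,d(X(f)/\lambda,1)\ge p\Big[\exp\Big(\lambda\int(e^{-f/\lambda}-1+f/\lambda)\Big)-1\Big]\ge p\varepsilon/e .$$
The last step uses $e^{-x}-1+x\ge\min(x,x^2)/e$ for $x\ge0$.

### B.2 The status of a single order

**Lemma 2.** *Let $0\le f_1\le f$. Define $h_1$ from $f_1$ as $h_0$ was defined from $f_0$, and let $\Lambda_1=\mathbb E[\eta(h_1)\mid X,Y]$. Then $\mathbb E\,d(\Lambda_1,X(pf_1))\lesssim\lambda\varepsilon\|f_1\|_1$.*

*Proof.* Let $P$ be the law of $(X,Y)$, let $P_{+v}$ be the law of $(X,Y+\delta_v)$, and put
$$P^u=\bar G(u)P+\int_0^ug(u-v)P_{+v}\,dv .$$
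By the Mecke formula, $P^u$ is the law of the rest of the observation given an order of age $u$. That order is unconfirmed with posterior probability $\bar G(u)\,dP/dP^u$. Subadditivity over orders gives
$$\mathbb E\,d(\Lambda_1,X(pf_1))\le\lambda p\int f_1(u)\,\chi^2(P\|P^u)\,du .$$
Since $P^u\ge qP$, the divergence is $\lesssim H^2(P,P^u)$, where $H$ is the Hellinger distance. It suffices to prove $H^2(P,P^u)\lesssim\varepsilon$.

Insert into $\eta$ at most one independent case, with subprobability density $j=j'+j''$ relative to $\mu$. The likelihood ratio is $1+I_1(j)/\lambda$. Since $(\sqrt{1+x+y}-1)^2\le4x^2+2|y|$, the insertion has squared Hellinger cost $\lesssim\|j'\|^2/\lambda+\|j''\|_1$. Consider two insertions:

- Starting from $P$, insert a confirmed case with density $j(u',v)=f(u-v)$.
- Starting from $P^u$, whenever the extra confirmation at $v$ is present, insert an unconfirmed case with density $j(u',*)=f(u'-v)/\bar G(u')$.

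Both lead to the same observable law. Splitting $f$ at height $\lambda$ shows that each costs $\lesssim\varepsilon$; for the second, use convexity over $v$. Data processing and the triangle inequality finish the proof. □

### B.3 The pooled forecaster

If $\varepsilon>1/2$, Lemma 2 with $f_1=f$ gives $R(X(g))\lesssim\varepsilon^2$. Otherwise let
$$E=\{f\le\lambda\},\qquad f_0=f1_E,\qquad f_1=f-f_0 ,$$
so that $\varepsilon=\|f_0\|^2/\lambda+\|f_1\|_1$. Put $\Lambda_0=\Lambda-\Lambda_1$, $L_0=\eta(s_0)$, $L_1=X(pf_1)$ and $m=p\lambda/4$. Our forecaster is $\hat\Lambda=\max\{m,L_0+L_1\}$.

*Linearization error.* Let $\Phi=\Lambda_0-L_0=\mathbb E[I_1(r)\mid X,Y]$. By (5), Lemma 1 applies to $r$ with $\|J\|\lesssim\|f_0\|^2$ and $\|r1_{\{u-v\notin E\}}\|^2\lesssim\|f_1\|_1\|f_0\|^2$. By (3),
$$\|\Phi\|^2=\lambda\langle r,F_1\rangle\lesssim\Big(\|f_0\|^2+\sqrt{\lambda\|f_1\|_1}\,\|f_0\|\Big)\|\Phi\|\lesssim\lambda\varepsilon\|\Phi\| . \tag{8}$$

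*Lower tail.* By (4), $\|b_0\|_\infty\le\|f_0\|\|a_0\|+\|f_1\|_1\|a_0\|_\infty\le p\lambda\varepsilon/q$. Take $t=q/(8p\lambda\varepsilon)$, so that $ts_0\ge-1$. Since $e^{-x}-1+x\le x^2$ for $x\ge-1$, Chernoff's bound and (5) give
$$\Pr(L_0\le\mathbb EL_0-m)\le\exp(-tm+t^2\lambda\|s_0\|^2)\le e^{-q/(64\varepsilon)} . \tag{9}$$
Here $\mathbb EL_0=p\lambda\|f_0\|_1\ge2m$.

*Combination.* We have $|\Lambda_0+L_1-\hat\Lambda|\le|\Phi|+m1\{L_0<m\}$. Apply (7) with $y'=\Lambda_0+L_1$, and then subadditivity:
$$\mathbb E\,d(\Lambda,\hat\Lambda)\le2\,\mathbb E\,d(\Lambda_1,L_1)+2\|\Phi\|^2/m+2m\Pr(L_0<m).$$
By Lemma 2, (8) and (9), this is $\lesssim\lambda\varepsilon^2$. Theorem 1 follows. □

## C What a Monotone Link Can Do

In this appendix $\mu$ is any $\sigma$-finite measure, and $\eta$ is Poisson with intensity $\lambda\mu$. Let $s\in L^1\cap L^2$ be *nonlattice*, meaning that $\int(1-\cos ts)\,d\mu>0$ for all $t\ne0$. Put $\sigma=\|s\|$, take orthonormal $e_0=s/\sigma,e_1,\dots$, and let $\xi_i^\lambda=I_1(e_i)/\sqrt\lambda$. These converge jointly to independent standard Gaussians $\xi_i$.

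**Proposition 2** (Rigidity)**.** *Let $\psi_\lambda$ be monotone and $\int\min(1,|\ell_\lambda|)\,d\mu<\infty$. Suppose $W_\lambda=\psi_\lambda(\eta(\ell_\lambda))-\eta(s)$ is tight along a sequence $\lambda\to\infty$. Then along a subsequence, jointly with the $\xi_i^\lambda$,*
$$W_\lambda\Rightarrow N+A .$$
*Here $(N,\xi_0)$ is independent of $(A,\xi_1,\xi_2,\dots)$, and $A\in L^2$ is orthogonal to every $\xi_i\xi_j-\delta_{ij}$.*

Changing the sign of $\ell$ if necessary, assume $\psi$ is nondecreasing. We pass to subsequences freely.

### C.1 Two tools

**Smoothing.** Stone's theorem (1965) states the following. For a sum of $n$ i.i.d. nonlattice variables of finite variance, the probability of an interval of fixed length differs from its Gaussian counterpart by $o(n^{-1/2})$, uniformly in the interval's position.

Fix $\gamma>0$ and let $U$ be Poisson with intensity $\gamma\lambda\mu$. Then $U(s)$ is such a sum, with $n=\lfloor\gamma\lambda\rfloor$, plus an independent tight remainder. Sum Stone's estimate over the cells of a grid, and let the mesh tend slowly to zero. This couples $U$ with a Gaussian $G$ of variance $\gamma\lambda\sigma^2$ so that
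$$U(s)-G\to0\quad\text{in probability}. \tag{10}$$
Shifting $G$ by $x$ changes its law by at most $|x|/(\sigma\sqrt{\gamma\lambda})$ in total variation.

**Small kernels.** Suppose $\lambda\int\min(1,k_\lambda^2)\,d\mu\le C$. Put
$$B=\{|k|>1\},\quad k^\circ=k1_{B^c},\quad c_\lambda=\sqrt\lambda\langle k^\circ,e_0\rangle,\quad A_\lambda=I_1(k^\circ)-c_\lambda\xi_0^\lambda .$$
Then $\lambda\mu(B)$, $c_\lambda$ and $\mathbb EI_1(k^\circ)^4$ are bounded. Along a subsequence, $c_\lambda$ converges and $(A_\lambda,\xi_0^\lambda,\dots)\Rightarrow(A,\xi_0,\dots)$, with second moments converging.

Each finite marginal of the limit is infinitely divisible. The $\xi_i$ are Gaussian, so its Lévy measure lies on the $A$-axis. Hence $A$ is a variable jointly Gaussian with these $\xi_i$, plus an independent variable. Thus $A\perp\xi_i\xi_j-\delta_{ij}$. Since $\mathbb EA\xi_0=0$, the vector $(A,\xi_1,\dots)$ is independent of $\xi_0$.

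For a process of intensity $t\lambda\mu$, the same centered sums converge to the $t$-th convolution power, which has the same independence. Restricting them to $B^c$ changes no limit, because $\mu(B)\to0$.

### C.2 The kernel must be close to $s$

**Lemma 3.** *Along a subsequence, after multiplying $\ell$ by a positive number, $\lambda\int\min(1,(\ell-s)^2)\,d\mu$ is bounded.*

*Proof.* For $c>0$ let $\Xi(c)=\inf_\theta\lambda\int\min(1,(c\ell-\theta s)^2)\,d\mu$. It tends to zero as $c\to0$. It is continuous, since $\Xi(c)\le\Xi(c')\le(c'/c)^2\,\Xi(c)$ for $c<c'$.

*Case 1: $\Xi<1$ everywhere.* Choose $\theta_n$ with $\lambda\int\min(1,n^2(\ell-\theta_ns)^2)\,d\mu<1$. For large $\lambda$ we have $\lambda\mu(s\ne0)>1$, so Fatou's lemma shows that $\theta_n$ is bounded. Again by Fatou, a limit point $\theta$ satisfies $\lambda\mu(\ell\ne\theta s)\le1$. If $\theta>0$ we are done.

If $\theta\le0$, then $W_\lambda=\psi(\theta\eta(s))-\eta(s)$ with probability at least $1/e$. On that event, $|W_\lambda|\le M$ confines $\eta(s)$ to a deterministic interval of length $2M$, whose probability tends to zero. This contradicts tightness.

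*Case 2: $\Xi(c)=1$ for some $c$.* After rescaling, write $\ell=\theta s+k$, where
$$\lambda\int\min(1,k^2)\,d\mu\le2,\qquad \lambda\int\min(1,(k-\theta's)^2)\,d\mu\ge1\ \text{ for all }\theta' .$$
If $\theta$ stays above a positive constant along a subsequence, divide by it. Otherwise $\theta^+\to0$. We derive a contradiction by coupling two histories that $\ell$ and $s$ rank in opposite orders.

Fix $\gamma=10^{-4}$ and $\delta=\sigma\sqrt\gamma/40$. Let $V,V'$ be independent Poisson processes of intensity $(1-\gamma)\lambda\mu$. We claim that
$$\mathcal G=\{V(k)-V'(k)>\tfrac12,\ |V(s)-V'(s)|\le\delta\sqrt\lambda\}$$
has probability bounded away from zero. Taking $\theta'=c_\lambda/(\sigma\sqrt\lambda)$ gives $\lambda\mu(B)+\mathbb EA_\lambda^2\ge1$, so there are two possibilities.

- If $A\ne0$, require that $V,V'$ have no points in $B$, that their $A$-coordinates differ by more than $1$ in favor of $V$, and that their $\xi_0$-coordinates be close. These requirements are asymptotically independent. The second has positive probability because a nonconstant infinitely divisible law has unbounded support.
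- If $A=0$, then $\{k>1\}$ or $\{k<-1\}$ eventually has $\lambda\mu$-measure at least $1/3$. Require exactly one point of that set in $V$ or $V'$, respectively, no other points in $B$, and close $\xi_0$-coordinates. The extra point changes the sum of $s$ by $o_P(\sqrt\lambda)$.

This proves the claim.

Fix $M>1$. Given $(V,V')\in\mathcal G$, use (10) and the shift bound to couple two Poisson processes $U,U'$ of intensity $\gamma\lambda\mu$. We can arrange that $\omega=U+V$ and $\omega'=U'+V'$ satisfy
$$\omega'(s)-\omega(s)\in[M-1,M+1]$$
with conditional probability at least $0.9$, for large $\lambda$. Off $\mathcal G$, take any coupling. Both $\omega$ and $\omega'$ have the law of $\eta$.

By Chebyshev's inequality, each of $U(k),U'(k)$ lies within $1/8$ of $\gamma\lambda\int k^\circ d\mu$ with conditional probability at least $1-130\gamma>0.9$. So, with probability at least $0.7\Pr(\mathcal G)$, the last display holds together with
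$$\omega'(\ell)-\omega(\ell)\le\theta^+(M+1)+\tfrac14-\tfrac12<0 .$$
Monotonicity then gives $W_\lambda(\omega)-W_\lambda(\omega')\ge M-1$. Since $M$ is arbitrary, this contradicts tightness. □

### C.3 Proof of Proposition 2

By Lemma 3, write $\ell=s+k$ with $k$ a small kernel. Put
$$\varphi(x)=\psi(x)-x,\qquad D=\eta(k1_B)+\lambda\int k^\circ d\mu,\qquad M_\lambda=\varphi(\eta(\ell))+D .$$
Then $W_\lambda=M_\lambda+c_\lambda\xi_0^\lambda+A_\lambda$. So $M_\lambda$ is tight, and we may assume it converges jointly with the other variables to some $M$. It suffices to show, for each $n$, that $(M,\xi_0)$ is independent of $\zeta=(A,\xi_1,\dots,\xi_n)$.

Fix a small $\gamma$ and put $\delta=\gamma^{1/3}$. Split $\eta=U+V+V_B$ independently. Here $U$ has intensity $\gamma\lambda\mu$, and $V,V_B$ have intensity $(1-\gamma)\lambda\mu$ on $B^c$ and $B$ respectively. Tildes denote centered sums. Take $G$ from (10), and set
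$$D'=V_B(k)+\lambda\int k^\circ d\mu,\qquad L=G+V(s)+\tilde V(k^\circ)+V_B(s)+D' .$$
Outside an event of probability $O(\delta)+o(1)$ that depends only on $(U,G)$, we have $D=D'$ and $|\eta(\ell)-L|\le2\delta$. Monotonicity of $\psi$ then gives
$$\varphi(L-2\delta)+D'-4\delta\le M_\lambda\le\varphi(L+2\delta)+D'+4\delta . \tag{11}$$

Let $\phi_0,\phi_1,\phi_2$ be Lipschitz functions with values in $[0,1]$, with $\phi_0$ nondecreasing. By the shift bound,
$$u_\lambda(x)=\mathbb E\,\phi_0\Big(\varphi\big(G+\mathbb EV(s)+\sigma\sqrt\lambda\,x+V_B(s)+D'\big)+D'\Big)$$
is $\gamma^{-1/2}$-Lipschitz. Let $z=\tilde V(e_0)/\sqrt\lambda$. Since $\tilde V(k^\circ)\pm2\delta=o_P(\sqrt\lambda)$, the two sides of (11) yield
$$\mathbb E[\phi_0(M_\lambda)\mid V]=u_\lambda(z)+O(\delta)+o_P(1).$$

Let $\zeta_V$ be $(A_\lambda,\xi_1^\lambda,\dots,\xi_n^\lambda)$ computed from the centered sums of $V$. The pair $(z,\zeta_V)$ differs from its counterpart for $\eta$ by $O(\sqrt\gamma)+o(1)$ in $L^2$. Therefore
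$$\mathbb E[\phi_0(M)\phi_1(\xi_0)\phi_2(\zeta)]=\mathbb E[u_\lambda(z)\phi_1(z)\phi_2(\zeta_V)]+O(\delta)+o(1).$$
The right-hand expectation factorizes asymptotically, because $z$ and $\zeta_V$ have independent limits and the $u_\lambda$ are bounded and equi-Lipschitz. Comparing with the case $\phi_2=1$ gives
$$\operatorname{Cov}\big(\phi_0(M)\phi_1(\xi_0),\phi_2(\zeta)\big)=O(\delta).$$
Letting $\gamma\to0$ proves independence. □

## D Proof of the Exact Price

### D.1 The limit of $\lambda^2R_{\rm pool}$

We first check that $s$ is nonlattice. The autocorrelation $f_\star(x)=\int f(u)f(u+x)\,du$ is continuous and positive near zero. On $(0,\infty)$ we have $T^*f=f_\star$, and $T^*T$ has kernel $f_\star(v-v')$. Hence $-b=p\sum_n(pT^*T)^nf_\star$ is positive everywhere, and $a=g-pTb$ is positive on a half-line. Being integrable, $s(u,*)=a(u)$ takes arbitrarily small positive values on sets of positive measure. So $s$ is nonlattice.

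Extend $e_0=s/\sigma$ to an orthonormal basis of $\mathcal P$. Finite-rank approximation of $K$ gives, jointly with the $\xi_i^\lambda$,
$$Q_\lambda\Rightarrow Q=\tfrac12\sum_{i,j}K_{ij}(\xi_i\xi_j-\delta_{ij}).$$
Since $\mathbb EQ_\lambda^2=\mathbb EQ^2=\|K\|^2/2$, the $Q_\lambda^2$ are uniformly integrable. Put
$$Q'=Q-\tfrac12K_{00}(\xi_0^2-1),\qquad \mathbb EQ'^2=\tfrac12(\|K\|^2-K_{00}^2).$$

*Lower bound.* Take pooled forecasters along a sequence on which $\lambda^2R=\lambda\,\mathbb E\,d(\Lambda,\hat\Lambda)$ has a finite limit. Since $d(x,y)\ge(\sqrt x-\sqrt y)^2$ and $\Lambda/\lambda\to p$, the difference $\Lambda-\hat\Lambda$ is tight, and
$$\lambda\,d(\Lambda,\hat\Lambda)=(\Lambda-\hat\Lambda)^2/(2p)+o_P(1). \tag{12}$$
By Propositions 1 and 2, $\Lambda-\hat\Lambda\Rightarrow Q-N-A$ along a subsequence. Fatou's lemma gives $\lim\lambda^2R\ge\mathbb E(Q-N-A)^2/(2p)$; in particular $N\in L^2$.

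The independence in Proposition 2 gives $\mathbb E[Q'\mid N,\xi_0]=0$, and $Q'\perp A$. Hence $\mathbb E[(Q-N-A)Q']=\mathbb EQ'^2$. By Cauchy–Schwarz, $\lim\lambda^2R\ge\mathbb EQ'^2/(2p)$.

*Upper bound.* Let $\chi$ be bounded and Lipschitz. For large $\lambda$, the forecaster
$$\hat\Lambda=\max\{p\lambda/4,\ \eta(s)+\chi(\xi_0^\lambda)\}$$
is a nondecreasing function of $\eta(s)$, so it is pooled. The proof of (9), with $f_0=f$ and $\|f\|^2/\lambda$ in place of $\varepsilon$, shows that the floor is active with exponentially small probability. Thus $\lambda d(\Lambda,\hat\Lambda)\le4(\Lambda-\hat\Lambda)^2/p$ is uniformly integrable. By (12), $\lambda^2R\to\mathbb E(Q-\chi(\xi_0))^2/(2p)$. Letting $\chi(\xi_0)$ tend to $K_{00}(\xi_0^2-1)/2$ in $L^2$ matches the lower bound.

### D.2 The limit of $\lambda R_0$

By Proposition 1, $(\Lambda-p\lambda)/\sqrt\lambda\Rightarrow\sigma\xi_0$, with second moments converging. Taylor expansion and $d(x,y)\le(x-y)^2/y$ give $\lambda R_0\to\sigma^2/(2p)$. Moreover,
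$$\sigma^2=\langle h,s\rangle=\langle g,a\rangle=p^2\sum_{n\ge0}p^n\langle f,(TT^*)^nf\rangle .$$
The $n$-th inner product integrates $\prod_i f_\star(x_i)$ over $n+1$ increments that sum to zero and have positive proper partial sums. Almost everywhere, exactly one cyclic rotation has this property, namely the one starting at the minimum (Spitzer, 1956). The inner product therefore equals
$$\frac{f_\star^{*(n+1)}(0)}{n+1}=\frac1{2\pi(n+1)}\int|\hat f|^{2n+2}.$$
Summing over $n$ gives the logarithm in Theorem 2.

### D.3 The constant never vanishes

We have $\langle s,0\oplus\beta\rangle=\langle h,0\oplus\beta\rangle=0$. So $K$ and $K-K_{00}\,e_0\otimes e_0$ agree on the subspace $\{0\oplus\beta\}$. Restrict to it, project onto $\{\alpha\oplus0\}$, and use (2) with $\|0\oplus\beta\|^2=p\|\beta\|^2$. With $t(w)=\|a(w+\cdot)\|$, this gives
$$\|K\|^2-K_{00}^2\ge p\int f(w)^2\|a(w+\cdot)+b\|^2\,dw\ge p\int f(w)^2\big(t(w)-\|b\|\big)^2\,dw . \tag{13}$$

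Let $\nu$ have density $f^2/\|f\|^2$. Since $a\ge g$ and $\|a\|\le\|g\|/q$, for $w<w'$ we have
$$t(w)-t(w')\ge\frac{\int_w^{w'}g^2}{2\|a\|}\ge\frac{q\|g\|}2\,\nu[w,w'] .$$
Under $\nu$ the variable $\nu[0,w]$ is uniform, so $\operatorname{Var}_\nu t\ge q^2\|g\|^2/48$. Hence (13) is at least $p^3q^2\|f\|^4/48$. By (5), $\sigma^2\le p^2\|f\|^2/q$. Therefore
$$\lim R_{\rm pool}/R_0^2=p(\|K\|^2-K_{00}^2)/\sigma^4\ge q^4/48 .$$
This completes the proof of Theorem 2. □

*Proof of the claim in Remark 2.* Let $\bar a,\bar b$ be the kernels of Remark 1. Take $f=(1-\delta)e^{-u}+j$ with $j=\delta^{-1}1_{[M,M+\delta^2]}$, so that $\|j\|_1=\delta$ and $\|j\|=1$. As $\delta\to0$, the operator $T$ converges in operator norm, $\|T^*j\|\le\delta\|f\|\to0$, and $j\to0$ weakly. Thus $a-pj\to\bar a$ and $b\to\bar b$ in $L^2$, and $\sigma^2\to p(1-\sqrt q)+p^2<2$.

For large $M$ and small $\delta$, we have $t(w)\le2$ on $[M,\infty)$. For $p$ near $1$, (13) therefore gives $C_p\ge p^2(\|\bar b\|-2)^2/4$. Finally, $\|\bar b\|^2=(1-\sqrt q)^2/(2\sqrt q)$. □

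### D.4 Proof of Corollary 1

Fix a non-root type. Each root event triggers it at most once, through independent thinnings and delays. The union $X$ of its parents' streams is therefore Poisson. Given $X$ and the type's own stream $Y$, its hidden matching is independent of all other past events, because other mechanisms use only event times and independent randomness. Its oracle intensity is thus $\Lambda$. Theorem 1, the limit of $\lambda R_0$ and the upper bound in Theorem 2 carry over unchanged.

For the lower bound, mark each past root event with all its descendants up to time zero. These marked events form a Poisson process with intensity proportional to $\lambda$. Every pooled sum over all types is a linear statistic of this process. The functions $s,e_0,e_1,\dots$ pull back to it isometrically, with value zero on root events that have not triggered the fixed type. Proposition 2 applies on this larger space, and the argument of Appendix D.1 is unchanged. □
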